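\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Arithmetic means and the Wonham filter]
{On the arithmetic mean in the stability rates of the Wonham filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Wonham filter is known to forget its initial condition at least at the rate
$2\min_{p\ne q}\sqrt{\lambda_{pq}\lambda_{qp}}$, whatever the observation function.
We show that in expectation this rate can be raised to
$\min_{p\ne q}(\lambda_{pq}+\lambda_{qp})$. For an irreducible signal with invariant
distribution $\mu$, it can be raised almost surely to
$\sum_p\mu_p\min_{q\ne p}(\lambda_{pq}+\lambda_{qp})$. The Brunn--Minkowski inequality
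extends the latter bound to the whole Lyapunov spectrum. We also find, for every
intensities matrix, the exact observation-free rates in volume estimates with nonrandom
constants. In the case of the distance this rate is the classical one.
\end{abstract}
\maketitle

\section{Introduction}

In \cite{CL}, Chigansky and Liptser derived the stability rate of Atar and Zeitouni
\cite{AZ} from a differential inequality for smoothing probabilities. Their last step
replaces $\lambda_{pq}x+\lambda_{qp}/x$, where $x$ is a ratio of two filtering
probabilities, by its minimum over $x>0$. This note asks what that step costs. Since the
filter is a conditional distribution, the ratio $x$ is far from arbitrary. May one simply
put $x=1$, and so trade the geometric mean of the two intensities for the arithmetic one?

Let $X$ be a Markov chain on $\mathbb S=\{1,\dots,d\}$, $d\ge2$, with intensities matrix
$\Lambda=(\lambda_{ij})$ and initial distribution $\nu$. It is observed through
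\[
Y_t=\int_0^t h(X_s)\,ds+\sigma W_t,
\]
where $h:\mathbb S\to\mathbb R$, $\sigma>0$, and the Wiener process $W$ is independent of
$X$. The conditional distribution $\pi^\nu_t$ of $X_t$ given
$Y_{[0,t]}=\sigma\{Y_s,s\le t\}$ solves the Wonham equation (\cite{W}, \cite[Ch.~9]{LS})
\begin{equation}\label{wf}
d\pi_t=\Lambda^*\pi_t\,dt+\sigma^{-2}\big(\diag(\pi_t)-\pi_t\pi_t^*\big)h\,
\big(dY_t-\langle h,\pi_t\rangle\,dt\big)
\end{equation}
with $\pi_0=\nu$. We write $\pi^{\beta\nu}_t$ for the solution driven by the same $Y$ and
started from another distribution $\beta$, and $\|\cdot\|$ for the $\ell^1$ norm. When
$\Lambda$ is irreducible, $\mu$ denotes its invariant distribution.

For irreducible $\Lambda$, two almost sure bounds are known to hold for all $h$ and
$\sigma$:
\begin{align}
\varlimsup_{t\to\infty}\frac1t\log\|\pi^{\beta\nu}_t-\pi^\nu_t\|
&\le-2\min_{p\ne q}\sqrt{\lambda_{pq}\lambda_{qp}},\label{az}\\
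\varlimsup_{t\to\infty}\frac1t\log\|\pi^{\beta\nu}_t-\pi^\nu_t\|
&\le-\sum_p\mu_p\min_{q\ne p}\lambda_{pq}.\label{bcl}
\end{align}
The first is from \cite{AZ}, the second is due to Baxendale, Chigansky and Liptser
\cite{BCL}, and neither implies the other. The rate in \eqref{az} also appears in the
finite time estimates of \cite{CL,BCL}, and in the pathwise contraction of the Hilbert
metric proved by Cohen and Fausti \cite{CF}. The sum $\lambda_{12}+\lambda_{21}$ is a known
rate for $d=2$, where the exponent can be computed \cite{C}.

The total variation distance can grow in expectation under a Bayes update
\cite[Example 3.3]{MY}. We work instead with
\[
D(\alpha,\beta)=\sum_{i<j}|\alpha_i\beta_j-\alpha_j\beta_i|.
\]
For probability vectors we have
$\alpha_i-\beta_i=\sum_j(\alpha_i\beta_j-\alpha_j\beta_i)$ and
$\alpha_i\beta_j-\alpha_j\beta_i=(\alpha_i-\beta_i)\beta_j-(\alpha_j-\beta_j)\beta_i$,
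so that
\begin{equation}\label{equiv}
\tfrac12\|\alpha-\beta\|\le D(\alpha,\beta)\le\|\alpha-\beta\|.
\end{equation}
Put $\kappa(p)=\min_{q\ne p}(\lambda_{pq}+\lambda_{qp})$.

\begin{theorem}\label{th1}
For any $\Lambda$, $h$, $\sigma>0$ and any distributions $\nu,\beta$, the process
\[
M_t=D(\pi^\nu_t,\pi^{\beta\nu}_t)\exp\Big(\int_0^t\langle\kappa,\pi^\nu_s\rangle\,ds\Big)
\]
is a supermartingale with respect to $(Y_{[0,t]})$. Consequently,
\begin{equation}\label{mean}
E\|\pi^{\beta\nu}_t-\pi^\nu_t\|\le2\|\beta-\nu\|
\exp\Big(-t\min_{p\ne q}(\lambda_{pq}+\lambda_{qp})\Big),\quad t\ge0,
\end{equation}
and, if $\Lambda$ is irreducible,
\begin{equation}\label{as}
\varlimsup_{t\to\infty}\frac1t\log\|\pi^{\beta\nu}_t-\pi^\nu_t\|
\le-\sum_p\mu_p\min_{q\ne p}(\lambda_{pq}+\lambda_{qp}),\quad P\text{-a.s.}
\end{equation}
\end{theorem}

The bound \eqref{as} implies both \eqref{az} and \eqref{bcl}, and for symmetric $\Lambda$
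it doubles the rate in \eqref{bcl}. It is negative as soon as some state is joined to each
of the others by a transition in at least one direction. For example, for the one-way cycle
on three states with unit intensities it equals $-1$, while \eqref{az} and \eqref{bcl}
vanish. The estimate \eqref{mean} requires no absolute continuity, and its prefactor does
not depend on $d$.

Observation-free bounds of another kind come from divergences. Kim, Mehta and Meyn
\cite{KMM} (see also \cite{KM}) obtain decay of the $\chi^2$-divergence at Doeblin's rate
$\sum_j\min_{i\ne j}\lambda_{ij}$, hence half of this rate in total variation. Boyen and
Koller \cite{BK} have a related result for relative entropy in discrete time. Half of
Doeblin's rate may be larger or smaller than ours.

Theorem \ref{th1} is the first of a series of bounds. For vectors $u^1,\dots,u^k$ in
$\mathbb R^d$, let $D(u^1,\dots,u^k)$ be the sum of the absolute values of the $k\times k$
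minors of the matrix with these columns, and set
\[
D_t=D(\pi^\nu_t,\pi^{\beta_2\nu}_t,\dots,\pi^{\beta_k\nu}_t).
\]
Up to factors bounded in terms of $d$, this is the volume of the simplex whose vertices are
the $k$ filters. For $I\subseteq\mathbb S$ and $p\in\mathbb S$ put
\[
\lambda(I)=\sum_{i,j\in I,\ i\ne j}\lambda_{ij},\qquad
\kappa_k(p)=\min\{\lambda(I):\ p\in I,\ |I|=k\},
\]
so that $\kappa_2=\kappa$. Let $U_t$ be the fundamental matrix of the Zakai equation,
\begin{equation}\label{zakai}
dU_t=\Lambda^*U_t\,dt+\sigma^{-2}\diag(h)U_t\,dY_t,\qquad U_0=\mathrm{Id},
\end{equation}
and let $|{\wedge^k}U_t|$ be the largest absolute value of its $k\times k$ minors. For
irreducible $\Lambda$ and $\nu=\mu$, the Lyapunov exponents
$\theta_1\ge\dots\ge\theta_d$ are the constants given by the a.s.\ limits
$\theta_1+\dots+\theta_k=\lim_t t^{-1}\log|{\wedge^k}U_t|$ (see \cite{AZ}).

\begin{theorem}\label{th2}
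Let $\Lambda$, $h$, $\sigma>0$ be arbitrary, let $2\le k\le d$, and let
$\nu,\beta_2,\dots,\beta_k$ be positive distributions. For any $\varepsilon\in(0,1)$, with
probability at least $1-\varepsilon$,
\begin{equation}\label{vol}
D_t\le\varepsilon^{-k}D_0\Big(\prod_{l=2}^k\max_j\frac{\nu(j)}{\beta_l(j)}\Big)
\exp\Big(-\int_0^t\langle\kappa_k,\pi^\nu_s\rangle\,ds\Big)\quad\text{for all }t\ge0.
\end{equation}
If $\Lambda$ is irreducible, then
\begin{equation}\label{spec}
\sum_{l=2}^k(\theta_1-\theta_l)\ge\sum_p\mu_p\,\kappa_k(p).
\end{equation}
\end{theorem}

To illustrate, take the one-way cycle on four states with unit intensities, whose noiseless
filter can be unstable \cite{K,DZ,BCL}. Here $\kappa_2\equiv0$, but $\kappa_3\equiv2$. Thus
the first two gaps add up to at least $2$ for all $h$ and $\sigma$, with equality for
$h=0$. In any dimension, take $h=0$, $\lambda_{ij}=1$ for $j<i$ and
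$\lambda_{ij}=\varepsilon$ for $j>i$. Then $\theta_l\to1-l$ as $\varepsilon\to0$, and both
sides of \eqref{spec} tend to $k(k-1)/2$ for every $k$.

In \cite{CL} the prefactor is nonrandom, and for such estimates the answer to our question
is different. Put
\[
b_k=\min_{|I|=k}\ \inf_{x\in(0,\infty)^I}\ \sum_{i,j\in I,\ i\ne j}\lambda_{ij}\frac{x_i}{x_j}.
\]
The inner infimum is a matrix balancing problem (cf.\ \cite{O}), and
$b_2=2\min_{p\ne q}\sqrt{\lambda_{pq}\lambda_{qp}}$.

\begin{theorem}\label{th3}
Fix any $\Lambda$, a positive $\nu$, $2\le k\le d$ and $c\in\mathbb R$. The following
property holds if and only if $c\le b_k$: for all $h$, $\sigma>0$ and positive
$\beta_2,\dots,\beta_k$ there is a nonrandom $C$ such that
\begin{equation}\label{path}
D_t\le Ce^{-ct},\quad t\ge0,\quad P\text{-a.s.}
\end{equation}
For $c\le b_k$, the constant $C$ can be chosen to depend on the initial distributions only.
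\end{theorem}

For $k=2$ the sufficiency is the result of \cite{CL}, and an example in which that rate is
attained is given in \cite[\S3.4]{CF}. Theorem \ref{th3} shows that it is the best
observation-free rate for \emph{every} $\Lambda$. Thus, for each $k$, an estimate with a
nonrandom constant must minimize over $x$, while an estimate with a random constant may take
$x\equiv1$.

Finally, two natural attempts to improve Theorem \ref{th1} fail. The bound \eqref{as} is
the best one in terms of the distribution of $\kappa$ under $\mu$, and \eqref{mean} does
not hold with Doeblin's rate.

\begin{theorem}\label{th4}
{\rm 1.} Let $w_1,\dots,w_n$ be positive with sum one, let $c_1,\dots,c_n>0$, and let
$\eta>0$. There is a model with $\sigma>0$, irreducible $\Lambda$ and $\nu=\mu$, whose
states form $n$ pairs, such that the $b$-th pair has $\mu$-measure $w_b$, $\kappa=c_b$ on
this pair, and for some $\beta$, with positive probability,
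\[
\varlimsup_{t\to\infty}\frac1t\log\|\pi^{\beta\nu}_t-\pi^\nu_t\|>-\sum_bw_bc_b-\eta.
\]

{\rm 2.} There are $\Lambda$, $h$ and $\beta\sim\nu$ with
$\sum_j\min_{i\ne j}\lambda_{ij}=1$ and
\[
\sup_{\sigma>0}\ \sup_{t\ge0}\ e^{t}E\|\pi^{\beta\nu}_t-\pi^\nu_t\|=\infty.
\]
\end{theorem}

Several of our tools are borrowed. Exterior products are used for filter stability in
\cite{AZ}, and expected norms of second exterior powers are used for quantum trajectories
in \cite{BFPP}. The differential inequalities for minors are logarithmic norm estimates for
compound matrices \cite{M}. Subharmonicity as a source of lower bounds for Lyapunov
exponents goes back to Herman \cite{H}. The point of the present argument is that the It\^o
terms created by the observations have a favorable sign (Lemmas \ref{lem-neg} and
\ref{lem-bm}), and that the minors cannot avoid the states charged by the filter (Lemma
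\ref{lem-key}).

\section{Proof of Theorem \ref{th1}}\label{sec2}

Dividing $Y$ and $h$ by $\sigma$, we assume $\sigma=1$ in Sections
\ref{sec2}--\ref{sec4}, and write $h_i=h(i)$. Put $L_t(i)=\exp(h_iY_t-h_i^2t/2)$. By It\^o's
formula $U_t=\diag(L_t)\bar U_t$, where
\begin{equation}\label{robust}
\frac{d\bar U_t}{dt}=\diag(L_t)^{-1}\Lambda^*\diag(L_t)\bar U_t,\qquad\bar U_0=\mathrm{Id}.
\end{equation}
Hence $U_t$ is invertible, has nonnegative entries and a positive diagonal, and is a
continuous function of the path $Y\in C[0,t]$.

Let $Z^\beta_t=\|U_t\beta\|$, and let $Q$ be the measure on the path space under which $Y$
is a Wiener process. We use the standard facts
\begin{equation}\label{facts}
\pi^{\beta\nu}_t=\frac{U_t\beta}{Z^\beta_t},\qquad
dZ^\beta_t=Z^\beta_t\langle h,\pi^{\beta\nu}_t\rangle\,dY_t,\qquad
\frac{dP}{dQ}\Big|_{Y_{[0,t]}}=Z^\nu_t.
\end{equation}
In particular, a nonnegative adapted process is a $P$-supermartingale if and only if its
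product with $Z^\nu$ is a $Q$-supermartingale.

\subsection{Auxiliary lemmas}
The first two lemmas are stated for any $k\in\{2,\dots,d\}$. The letter $I$ runs over the
$k$-element subsets of $\mathbb S$, and $I-j+i$ stands for $(I\setminus\{j\})\cup\{i\}$.
Set
\[
e_1(I)=\sum_{i\in I}h_i,\qquad e_2(I)=\sum_{i,j\in I,\ i<j}h_ih_j.
\]
Let $\xi_I=\xi_I(t)$ be the minor with rows $I$ of the $d\times k$ matrix
$(U_t\nu,U_t\beta_2,\dots,U_t\beta_k)$, and let $V_t=\sum_I|\xi_I(t)|$.

\begin{lemma}\label{lem-ito}
There is an adapted, locally bounded process $r_t\ge0$ such that
\[
dV_t=\sum_I|\xi_I|\Big(e_1(I)\,dY_t+\big(e_2(I)-\lambda(I)\big)\,dt\Big)-r_t\,dt.
\]
\end{lemma}

\begin{proof}
Write $\xi_I=L_I\bar\xi_I$, where $L_I=\prod_{i\in I}L_t(i)$ and $\bar\xi_I$ is the
corresponding minor built from $\bar U_t$. Then $dL_I=L_I(e_1(I)\,dY_t+e_2(I)\,dt)$. The
function $\bar\xi_I$ is continuously differentiable, and differentiating it row by row with
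the help of \eqref{robust} gives
\[
L_I\frac{d\bar\xi_I}{dt}=\sum_{j\in I}\lambda_{jj}\,\xi_I
+\sum_{j\in I,\ i\notin I}\pm\lambda_{ij}\,\xi_{I-j+i}.
\]
The function $|\bar\xi_I|$ is locally Lipschitz, with derivative
$\sign(\bar\xi_I)\,d\bar\xi_I/dt$ for a.e.\ $t$. Summing over $I$ and collecting the
coefficients of each $|\xi_I|$, we get
\[
\sum_IL_I\frac{d|\bar\xi_I|}{dt}
\le\sum_I|\xi_I|\sum_{i\in I}\Big(\lambda_{ii}+\sum_{j\notin I}\lambda_{ij}\Big)
=-\sum_I\lambda(I)|\xi_I|.
\]
It remains to apply the product rule to $V_t=\sum_IL_I|\bar\xi_I|$.
\end{proof}

The next lemma produces the weights $\mu_p$ in \eqref{as} and \eqref{spec}.

\begin{lemma}\label{lem-key}
For every $t$, we have
$\sum_I\lambda(I)|\xi_I|\ge\langle\kappa_k,\pi^\nu_t\rangle V_t$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_d\in\mathbb R^k$ be the rows of the matrix. The first coordinate of $v_i$
is $p_i=(U_t\nu)(i)\ge0$. For $g\in(0,\infty)^d$ put $g_J=\prod_{j\in J}g_j$ and
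\begin{equation}\label{poly}
\mathcal V(g)=\sum_Ig_I|\xi_I|,\qquad\mathcal Z(g)=\sum_jg_jp_j.
\end{equation}
For $|J|=k-1$, let $\Delta(J,i)$ be the absolute value of the determinant with rows
$(v_j)_{j\in J}$ and $v_i$. It vanishes if $i\in J$, so that
$\partial\mathcal V/\partial g_i=\sum_Jg_J\Delta(J,i)$.

Cramer's rule, which as a polynomial identity holds for singular matrices too, gives
$\xi_Iv_i=\sum_{j\in I}\pm\Delta(I\setminus\{j\},i)\,v_j$ for every $i\in\mathbb S$. Taking
first coordinates,
\[
p_i|\xi_I|\le\sum_{j\in I}p_j\,\Delta(I\setminus\{j\},i).
\]
Multiply by $g_I$ and sum over $I$:
\[
p_i\mathcal V(g)\le\sum_Jg_J\Delta(J,i)\sum_{j\notin J}g_jp_j
\le\mathcal Z(g)\frac{\partial\mathcal V}{\partial g_i}(g).
\]
Thus $\mathcal V/\mathcal Z$ is nondecreasing in each coordinate. Given
$T\subseteq\mathbb S$, compare $g\equiv1$ with the vector equal to $1$ on $T$ and to
$\varepsilon$ off $T$, and let $\varepsilon\to0$. This yields
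\[
\sum_{I\subseteq T}|\xi_I|\le V_t\sum_{i\in T}\pi^\nu_t(i).
\]
Take $T_u=\{i:\kappa_k(i)\le u\}$. Since $\lambda(I)\ge\max_{i\in I}\kappa_k(i)$,
\[
\sum_I\lambda(I)|\xi_I|\ge\int_0^\infty\sum_{I\not\subseteq T_u}|\xi_I|\,du
\ge V_t\int_0^\infty\sum_{i\notin T_u}\pi^\nu_t(i)\,du
=V_t\langle\kappa_k,\pi^\nu_t\rangle.\qedhere
\]
\end{proof}

The last lemma is a form of the classical fact that the kernel $|x-y|$ is of negative type.

\begin{lemma}\label{lem-neg}
Let $\alpha\in\mathbb R^d$, let $\beta$ be a probability vector, and let
$m=\langle h,\beta\rangle$. Then
\[
\sum_{i<j}|\alpha_i\beta_j-\alpha_j\beta_i|\,(h_i-m)(h_j-m)\le0.
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $\beta$ is positive. Put $x_i=\alpha_i/\beta_i$ and
$a_i=\beta_i(h_i-m)$. Since $\sum_ia_i=0$, the sum in question equals
\[
\sum_{i<j}a_ia_j|x_i-x_j|
=\int_{\mathbb R}\Big(\sum_{i:\,x_i\le u}a_i\Big)\Big(\sum_{j:\,x_j>u}a_j\Big)du
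=-\int_{\mathbb R}\Big(\sum_{i:\,x_i\le u}a_i\Big)^2du.\qedhere
\]
\end{proof}

\subsection{The supermartingale property}
Take $k=2$ and $\beta_2=\beta$. Put $m_t=\langle h,\pi^{\beta\nu}_t\rangle$ and
\[
R_t=V_t/Z^\beta_t=Z^\nu_tD(\pi^\nu_t,\pi^{\beta\nu}_t).
\]
By \eqref{facts}, $d(1/Z^\beta_t)=(m_t^2\,dt-m_t\,dY_t)/Z^\beta_t$. So, by Lemma
\ref{lem-ito}, the drift of $R_t$ under $Q$ is at most
\[
\frac1{Z^\beta_t}\sum_{i<j}|\xi_{\{i,j\}}|
\Big((h_i-m_t)(h_j-m_t)-\lambda_{ij}-\lambda_{ji}\Big).
\]
By Lemma \ref{lem-neg}, applied to $U_t\nu$ and $\pi^{\beta\nu}_t$, and by Lemma
\ref{lem-key}, this does not exceed $-\langle\kappa,\pi^\nu_t\rangle R_t$. Therefore
\[
Z^\nu_tM_t=R_t\exp\Big(\int_0^t\langle\kappa,\pi^\nu_s\rangle\,ds\Big)
\]
is a nonnegative local $Q$-supermartingale. By Fatou's lemma it is a $Q$-supermartingale,
and so $M$ is a $P$-supermartingale.

\subsection{The proof of \eqref{mean} and \eqref{as}}
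The bound \eqref{mean} follows from $EM_t\le M_0$, the inequality
$\langle\kappa,\pi^\nu_s\rangle\ge\min_p\kappa(p)$, and \eqref{equiv}.

Let $\Lambda$ be irreducible. Then, as in \cite{BCL}, for every $f\in\mathbb R^d$,
\begin{equation}\label{lln}
\lim_{t\to\infty}\frac1t\int_0^t\langle f,\pi^\nu_s\rangle\,ds=\langle f,\mu\rangle,
\quad P\text{-a.s.}
\end{equation}
Indeed, $f-\langle f,\mu\rangle\mathbf 1=\Lambda g$ for some $g$. By \eqref{wf},
$\int_0^t\langle\Lambda g,\pi^\nu_s\rangle\,ds$ differs from the bounded quantity
$\langle g,\pi^\nu_t-\nu\rangle$ by a continuous martingale with quadratic variation
$O(t)$, and such a martingale is $o(t)$ a.s.

Being a continuous nonnegative supermartingale, $M$ has a.s.\ bounded paths. Together with
\eqref{equiv} and \eqref{lln}, this gives \eqref{as}. \qed

\section{Proof of Theorem \ref{th2}}

\subsection{Auxiliary lemmas}
Put $V'_t=\sum_I|\xi_I|e_1(I)$ and $V''_t=\sum_I|\xi_I|e_2(I)$.

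\begin{lemma}\label{lem-bm}
For every $t$, we have $V_tV''_t\le\frac{k-1}{2k}(V'_t)^2$.
\end{lemma}

\begin{proof}
The volume of a Minkowski sum of segments $\sum_i[0,z_i]\subset\mathbb R^k$ equals
$\sum_I|\det(z_i)_{i\in I}|$ (see \cite{Sh}). So the polynomial $\mathcal V(g)$ from
\eqref{poly} is the volume of the set $\mathcal K(g)=\sum_ig_i[0,v_i]$.

For positive $g,g'$ and $0\le s\le1$ we have
$\mathcal K(sg+(1-s)g')=s\mathcal K(g)+(1-s)\mathcal K(g')$. By the Brunn--Minkowski
inequality \cite{S}, the $k$-th root of the volume is concave under such combinations of
nonempty compact convex sets in $\mathbb R^k$. Hence $\mathcal V^{1/k}$ is concave on
$(0,\infty)^d$.

There is nothing to prove if $V_t=0$. Otherwise put
\[
\varphi(s)=\mathcal V(\mathbf 1+sh)=V_t+sV'_t+s^2V''_t+O(s^3).
\]
Concavity of $\varphi^{1/k}$ near zero gives
$\varphi(0)\varphi''(0)\le(1-1/k)\varphi'(0)^2$, which is the claim.
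\end{proof}

\begin{lemma}\label{lem-span}
Let $\nu$ be positive, and let $\mathcal B$ be a basis of $\mathbb R^d$ consisting of
positive distributions. There is a constant $C$, depending only on $\nu$ and $\mathcal B$,
such that
\[
|{\wedge^k}U_t|\le C(Z^\nu_t)^k\max_{\beta_2,\dots,\beta_k\in\mathcal B}D_t.
\]
\end{lemma}

\begin{proof}
Fix a set $I$ of $k$ rows and a set $J$ of $k$ columns. Let $u_j$ and $p$ be the
restrictions to $I$ of the $j$-th column of $U_t$ and of $U_t\nu$. By Cramer's rule,
\[
\det(u_j)_{j\in J}\;p=\sum_{j\in J}\pm\det\big(p,(u_l)_{l\in J\setminus\{j\}}\big)\,u_j.
\]
Take one coordinate $i\in I$. Since $p(i)>0$ and $0\le u_j(i)\le p(i)/\nu(j)$,
\[
|\det(u_j)_{j\in J}|\le\sum_{j\in J}\frac1{\nu(j)}
\big|\det\big(p,(u_l)_{l\in J\setminus\{j\}}\big)\big|.
\]
Expanding the unit vectors in the basis $\mathcal B$, we bound the right hand side by a
constant times the maximum of $V_t$ over $\beta_2,\dots,\beta_k\in\mathcal B$. Finally,
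$V_t=D_tZ^\nu_t\prod_{l\ge2}Z^{\beta_l}_t$ and $Z^{\beta_l}_t\le Z^\nu_t/\min_j\nu(j)$.
\end{proof}

\subsection{The proof of \eqref{vol} and \eqref{spec}}
If $D_0=0$, then $D_t\equiv0$. Otherwise $V_t>0$ for all $t$, because $U_t$ is invertible.
By It\^o's formula and Lemma \ref{lem-ito}, the drift of $V_t^{1/k}$ under $Q$ is at most
\[
\frac1kV_t^{1/k-2}\Big(V_tV''_t-\frac{k-1}{2k}(V'_t)^2\Big)
-\frac1kV_t^{1/k-1}\sum_I\lambda(I)|\xi_I|.
\]
By Lemmas \ref{lem-bm} and \ref{lem-key}, this does not exceed
$-k^{-1}\langle\kappa_k,\pi^\nu_t\rangle V_t^{1/k}$. As before, it follows that
\[
\frac{V_t^{1/k}}{Z^\nu_t}\exp\Big(\frac1k\int_0^t\langle\kappa_k,\pi^\nu_s\rangle\,ds\Big)
\]
is a $P$-supermartingale, starting from $D_0^{1/k}$. By the maximal inequality, with
probability at least $1-\varepsilon$ it never exceeds $D_0^{1/k}/\varepsilon$. Since
$Z^\nu_t\le Z^\beta_t\max_j\nu(j)/\beta(j)$, we also have
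\begin{equation}\label{norm}
D_t\le\frac{V_t}{(Z^\nu_t)^k}\prod_{l=2}^k\max_j\frac{\nu(j)}{\beta_l(j)},
\end{equation}
and \eqref{vol} follows.

Now let $\Lambda$ be irreducible and $\nu=\mu$. Letting $\varepsilon\to0$ in \eqref{vol}
and using \eqref{lln}, we get
$\varlimsup_tt^{-1}\log D_t\le-\langle\kappa_k,\mu\rangle$ a.s. As $\mu$ is positive,
$Z^\mu_t$ is comparable with the largest entry of $U_t$, so that
$t^{-1}\log Z^\mu_t\to\theta_1$. Lemma \ref{lem-span} then gives
$\theta_1+\dots+\theta_k\le k\theta_1-\langle\kappa_k,\mu\rangle$, which is \eqref{spec}.
\qed

\section{Proof of Theorem \ref{th3}}\label{sec4}

{\bf 1.} To prove \eqref{path} with $c=b_k$, we apply the method of \cite{CL} to minors.
Put $\beta_1=\nu$, $p_t=U_t\nu$ and $x^l_t(j)=(U_t\beta_l)(j)/p_t(j)$. By \eqref{robust},
each $x^l$ solves the smoothing equation
\[
\frac{dx_t(j)}{dt}=\sum_{i\ne j}G_{ji}\big(x_t(i)-x_t(j)\big),\qquad
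G_{ji}=\lambda_{ij}\frac{p_t(i)}{p_t(j)}.
\]
Hence the minors $y_I$ of the matrix $(x^1_t,\dots,x^k_t)$ satisfy
\[
\frac{dy_I}{dt}=-y_I\sum_{j\in I}\sum_{i\ne j}G_{ji}
+\sum_{j\in I,\ i\notin I}\pm G_{ji}\,y_{I-j+i}.
\]
The function $\bar y_t=\max_I|y_I(t)|$ is locally Lipschitz, and for a.e.\ $t$ its
derivative equals that of $|y_I|$ for any maximizing $I$. For such an $I$, the total
contribution of the terms with $i\notin I$ to the derivative of $|y_I|$ is nonpositive.
Therefore
\[
\frac{d\bar y_t}{dt}\le-\bar y_t\sum_{i,j\in I,\ i\ne j}\lambda_{ij}\frac{p_t(i)}{p_t(j)}
\le-b_k\bar y_t.
\]
It follows that
$V_t=\sum_I|y_I|\prod_{i\in I}p_t(i)\le(Z^\nu_t)^k\,\bar y_0\,e^{-b_kt}$. By \eqref{norm},
this gives \eqref{path} with a constant depending on the initial distributions only.

\medskip
{\bf 2.} Conversely, suppose that the stated property holds for $c$. Fix $I$ with $|I|=k$,
a vector $x\in(0,\infty)^I$ and $K>0$. Put
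\[
a_j=-\sum_{i\in I}\lambda_{ij}\frac{x_i}{x_j}\quad(j\in I),\qquad a_j=-K\quad(j\notin I),
\]
where the sum includes $i=j$, and let $A_K=\Lambda^*+\diag(a)$. Choose $\sigma=1$ and $h$
with $h_j^2/2=\max_ia_i-a_j$.

By \eqref{path} and Lemma \ref{lem-span}, there is a constant $C$ such that for every $t$
\[
|{\wedge^k}U_t|\le Ce^{-ct}\|U_t\nu\|^k
\]
$P$-a.s., and hence $Q$-a.s. Both sides are continuous functions of the path, and the zero
path lies in the support of the Wiener measure. So the inequality holds for $Y\equiv0$. For
this path $U_t=\exp\big(t(\Lambda^*-\diag(h)^2/2)\big)$, which is a scalar multiple of
$e^{tA_K}$. Let $z_1,\dots,z_d$ be the eigenvalues of $A_K$ in the order of decreasing real
parts. Letting $t\to\infty$, we obtain
\begin{equation}\label{eig}
\re(z_1+\dots+z_k)\le-c+k\re z_1.
\end{equation}

Let $A$ be the $I\times I$ block of $A_K$; it does not depend on $K$. As $K\to\infty$, we
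have $K^{k-d}\det(z-A_K)\to\det(z-A)$ locally uniformly in $z$. By Hurwitz's theorem, $k$
eigenvalues of $A_K$ converge to those of $A$. By Gershgorin's theorem, the real parts of
the other $d-k$ tend to $-\infty$.

Further, $Ax=0$, so $\diag(x)^{-1}A\diag(x)$ is an intensities matrix, and the largest real
part of an eigenvalue of $A$ is zero. In the limit, \eqref{eig} becomes
\[
c\le-\operatorname{tr}A=\sum_{i,j\in I,\ i\ne j}\lambda_{ij}\frac{x_i}{x_j}.
\]
Since $I$ and $x$ are arbitrary, $c\le b_k$. \qed

\section{Proof of Theorem \ref{th4}}

Here $\sigma$ varies again. For $\beta\ll\nu$ we use the Bayes formula (see \cite{CL})
\begin{equation}\label{bayes}
\pi^{\beta\nu}_t(i)=
\frac{E\big(\frac{d\beta}{d\nu}(X_0)\mathbf 1\{X_t=i\}\,\big|\,Y_{[0,t]}\big)}
{E\big(\frac{d\beta}{d\nu}(X_0)\,\big|\,Y_{[0,t]}\big)}.
\end{equation}

\subsection{An auxiliary lemma}
Let $Y^0_t=\int_0^th(X_s)\,ds$.

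\begin{lemma}\label{lem-noise}
Fix $t$, and let $\Phi$ be a bounded functional of $X$. As $\sigma\to0$, the variable
$E(\Phi|Y_{[0,t]})$ converges in $L^2$ to $\Phi^0=E(\Phi|Y^0_{[0,t]})$.
\end{lemma}

\begin{proof}
Since $W$ is independent of $X$, we have $E(\Phi|Y_{[0,t]})=E(\Phi^0|Y_{[0,t]})$. For any
bounded continuous $\psi$ on $C[0,t]$,
\[
\|E(\Phi^0|Y_{[0,t]})-\Phi^0\|_{L^2}\le\|\psi(Y)-\Phi^0\|_{L^2}
\xrightarrow[\sigma\to0]{}\|\psi(Y^0)-\Phi^0\|_{L^2}.
\]
The limit can be made arbitrarily small by the choice of $\psi$.
\end{proof}

\subsection{The proof of the first statement}
The model is an elaboration of the example in \cite{K,DZ}. Let $X_t=(B_t,S_t)$ take values
in $\{1,\dots,n\}\times\{\pm1\}$, and let $h(b,s)=b$. Put $w_*=\min_bw_b$,
$\bar c=\sum_bw_bc_b$ and $K=2\max_bc_b/w_*$. For a parameter $\zeta\in[-1,0)$, to be chosen
later, the intensities are
\[
\begin{array}{lll}
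(b,s)\to(b,-s):&c_b/2,&\\
(b,s)\to(b',s):&Kw_{b'}&\text{for }b'>b,\\
(b,s)\to(b',\pm s):&Kw_{b'}(1\pm\zeta)/2&\text{for }b'<b.
\end{array}
\]
The chain is irreducible and $\mu(b,s)=w_b/2$. Two states with different first coordinates
are joined, in at least one direction, with intensity at least $Kw_*/2=\max_bc_b$. So
$\kappa(b,s)=c_b$.

Take $\nu=\mu$ and $\beta(b,s)=(1+s)\mu(b,s)$. Then $B$ is a stationary Markov chain, and
the law of $(B,Y)$ does not depend on $\zeta$. Let $N_t$ be the number of downward jumps of
$B$ on $[0,t]$; thus $EN_t=\varrho t$ with $0\le\varrho\le K$. For $\re z\le0$ put
\[
F_t(z)=zN_t-\int_0^tc_{B_r}\,dr,\qquad f_t(z)=E\big(e^{F_t(z)}\,\big|\,Y_{[0,t]}\big).
\]
The function $f_t$ is a power series in $e^z$ whose coefficients are nonnegative with sum
at most one. In particular $|f_t(z)|\le f_t(\re z)\le1$.

By the symmetry $s\to-s$, we have $E(S_0|Y_{[0,t]})=E(S_t|Y_{[0,t]})=0$. If $e^z=\zeta$,
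then $E(S_0S_t|B)=e^{F_t(z)}$. Hence, by \eqref{bayes}, the mean of the coordinate $s$ is
$f_t(z)$ under $\pi^{\beta\nu}_t$ and zero under $\pi^\nu_t$, and
\begin{equation}\label{low}
\|\pi^{\beta\nu}_t-\pi^\nu_t\|\ge|f_t(z)|\quad\text{if }e^z=\zeta.
\end{equation}
Define
\[
u_t(z)=\frac1tE\log|f_t(z)|-\varrho\re z+\bar c.
\]
On the half-line $x\le0$ the function $u_t(x)$ is convex by H\"older's inequality and
nonnegative by Jensen's inequality. Also $u_t(z)\le u_t(\re z)$.

\medskip
{\bf 1.} We claim that for any $\varepsilon,\delta>0$ there are $\sigma,T>0$ such that
\begin{equation}\label{upper}
u_{mT}(z)\le\delta\quad\text{for all }m=1,2,\dots\text{ and }-\varepsilon\le\re z\le0.
\end{equation}
By the above, it suffices to treat $z=x\in\{-\varepsilon,0\}$. Let $\tilde E$ denote the
expectation over an independent copy $\tilde B$ of $B$, let $\tilde F$ be the corresponding
copy of $F$, and put
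\begin{gather*}
\ell_{s,t}=\exp\Big(\frac1{\sigma^2}\int_s^t\tilde B_r\,dY_r
-\frac1{2\sigma^2}\int_s^t\tilde B_r^2\,dr\Big),\\
Z_{s,t}=\tilde E\,\ell_{s,t},\qquad
\Psi_{s,t}=\tilde E\,\ell_{s,t}\,e^{\tilde F_t(x)-\tilde F_s(x)}.
\end{gather*}
By the Kallianpur--Striebel formula, $f_t(x)=\Psi_{0,t}/Z_{0,t}$. The logarithms of these
three variables are integrable: for $Z_{0,t}$ this follows from \eqref{facts}, and
$E(F_t(x)|Y_{[0,t]})\le\log f_t(x)\le0$.

The Markov property of $\tilde B$ gives
\[
\Psi_{0,mT}\le w_*^{-m}\prod_{j=1}^m\Psi_{(j-1)T,jT}.
\]
Under the law of $\sigma W$, the variables $Z_{(j-1)T,jT}$ are independent with mean one,
and $Z_{0,mT}$ is the density of the law of $Y$. Therefore
$E\big(\prod_jZ_{(j-1)T,jT}/Z_{0,mT}\big)=1$. By Jensen's inequality and the stationarity of
the increments of $Y$, we get $E\log Z_{0,mT}\ge mE\log Z_{0,T}$. Combining the two
estimates,
\[
u_{mT}(x)\le u_T(x)+T^{-1}\log(1/w_*).
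\]
Fix $T$ so that the last term is at most $\delta/2$. Since $F_T(x)$ is determined by
$Y^0_{[0,T]}$, Lemma \ref{lem-noise} shows that $\log f_T(x)\to F_T(x)$ in probability as
$\sigma\to0$. These variables are nonpositive, so Fatou's lemma gives
$\varlimsup_{\sigma\to0}u_T(x)\le0$. This proves \eqref{upper}.

\medskip
{\bf 2.} Let $\varepsilon=\eta/(2K)$. Let $\omega$ be the harmonic measure of the rectangle
$\{-\varepsilon<\re z<0,\ |\im z|<\pi\}$ seen from its center $-\varepsilon/2$, and let
$\omega_0>0$ be the measure of the two horizontal sides. Take $\delta=\eta\omega_0/4$ and
choose $\sigma,T$ as in \eqref{upper}.

The function $\log|f_t|$ is subharmonic and nonpositive, so by Tonelli's theorem
\[
0\le u_{mT}(-\varepsilon/2)\le\int u_{mT}\,d\omega.
\]
Put $u=\varlimsup_mu_{mT}$. By \eqref{upper} and Fatou's lemma, $u\le\delta$ and
$\int u\,d\omega\ge0$. Hence $u(z)>-2\delta/\omega_0=-\eta/2$ at some point $z$ of a
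horizontal side. Choose $\zeta=e^z\in[-1,0)$. Applying Fatou's lemma once more,
\[
E\varlimsup_{m\to\infty}\frac1{mT}\log|f_{mT}(z)|
\ge u(z)+\varrho\re z-\bar c>-\bar c-\eta.
\]
In view of \eqref{low}, this proves the first statement. \qed

\subsection{The proof of the second statement}
Take seven states $0,1,2,1',2',1'',2''$. Let $h=0$ on $\{0,1,2\}$, $h=1$ on $\{1',2'\}$ and
$h=2$ on $\{1'',2''\}$. For a small $\varepsilon>0$, the nonzero intensities are
\begin{gather*}
\lambda_{i0}=1\quad(i\ne0),\qquad\lambda_{11'}=\lambda_{22''}=2\varepsilon,\qquad
\lambda_{02'}=\lambda_{01''}=\varepsilon,\\
\lambda_{j'j}=\lambda_{j''j}=1/\varepsilon\quad(j=1,2).
\end{gather*}
Then $\sum_j\min_{i\ne j}\lambda_{ij}=1$. Let $\nu\ne\beta$ both have support $\{1,2\}$.

Consider first the noiseless filters, defined by \eqref{bayes} with $Y^0$ in place of $Y$,
and let $\Delta_t$ be their distance. The intensity of leaving a level set of $h$ is
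constant on that set. Hence the sojourn times carry no information on the position within
the set. The successive sojourn times $\tau_m$ in $\{h=0\}$ are i.i.d.\ exponential with
mean $1/(2\varepsilon)$, and the durations of the excursions from this set are i.i.d.\ with
mean $\varepsilon/(1+\varepsilon)$.

During an excursion, each filter is a constant vector $(x,1-x)$ on $(1',2')$ or on
$(1'',2'')$. At time $u$ after the return, its values at $(0,1,2)$ are
\[
\big(1-q,\ qx,\ q(1-x)\big),\qquad q=e^{-u}/(1+\varepsilon).
\]
If the next excursion begins at that moment and goes to $\{h=1\}$, then $x$ is replaced by
$2qx/(2qx+1-q)$. If it goes to $\{h=2\}$, the same map is applied to $1-x$. The derivative
of this map on $[0,1]$ is at least
\[
\gamma(q)=\frac{2q(1-q)}{(1+q)^2}.
\]
The initial sojourn is described in the same way with $q=e^{-u}$, and it leaves the two
filters distinct.

Thus, with $q_m=e^{-\tau_m}/(1+\varepsilon)$, the distance is multiplied by at least
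$\gamma(q_m)$ from one excursion to the next, and by at least $q_m$ at intermediate times.
As $\varepsilon\to0$,
\[
E\log\gamma(q_m)=-E\tau_m+\log2+o(1),
\]
because $\log(1\pm e^{-u})$ is integrable on $(0,\infty)$ and the density of $\tau_m$ is at
most $2\varepsilon$. Fix $\varepsilon$ so that $E\log\gamma(q_m)>-E\tau_m$. The mean length
of a cycle exceeds $E\tau_m$, so the law of large numbers gives
$\varliminf_tt^{-1}\log\Delta_t>-1$ a.s. By Fatou's lemma, $e^tE\Delta_t\to\infty$.

Finally, for each fixed $t$, Lemma \ref{lem-noise} and \eqref{bayes} imply
$E\|\pi^{\beta\nu}_t-\pi^\nu_t\|\to E\Delta_t$ as $\sigma\to0$. The second statement
follows. \qed

\end{document}
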